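\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{conjecture}{Partial symmetry conjecture}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Iso}{\mathsf{Iso}}
\newcommand{\Maj}{\mathsf{Maj}}
\newcommand{\poly}{\mathrm{poly}}

\title{Isomorphism Testing without Partial Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing whether an unknown Boolean function equals a given function $f$ up to a permutation of its $n$ variables. A number of queries independent of $n$ suffices when $f$ is symmetric in all but $O(1)$ variables. It was conjectured in 2012 that these functions, and functions close to them, are the only such cases.

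Our main result disproves this conjecture in the standard model (uniform distribution, two-sided error). We give an explicit $f$ that is $1/40$-far from every function symmetric in $2n/3$ variables and has a non-adaptive isomorphism tester with $\poly(1/\eps)$ queries. It differs on a vanishing fraction of inputs from a function known to be hard, so no criterion that ignores such differences can characterize testability. We also show that a vanishing modification makes isomorphism testable for every noise-stable sequence of functions that depend on at most $\log\log n-1$ of the variables.

Finally, we show that partial symmetry remains sufficient in the distribution-free model. If $f$ is symmetric in all but $k$ variables, then $\poly(k/\eps)$ adaptive queries suffice under an arbitrary unknown distribution.
\end{abstract}

\section{Introduction}

Two Boolean functions on $\bits^n$ are \emph{isomorphic} if one is obtained from the other by permuting the variables. In the isomorphism testing problem a function $f$ is known in advance, and an algorithm has black-box access to a function $g$. It must distinguish the case that $g$ belongs to the isomorphism class $\Iso(f)$ from the case that $g$ is $\eps$-far from that class. Fischer, Kindler, Ron, Safra and Samorodnitsky \cite{FKRSS} studied this problem in the paper that introduced junta testing. The central question about it is which functions $f$ admit a tester whose query complexity is independent of $n$.

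\medskip\noindent\textbf{Prior results on isomorphism testing.}
Such testers exist for symmetric functions and for juntas \cite{FKRSS}, whereas almost all functions require $\Omega(n)$ queries \cite{ABCGM}. Simple functions can also be hard. Blais and O'Donnell \cite{BO} showed that, for some constant $\eps$, the majority of half of the variables requires $n^{\Omega(1)}$ non-adaptive queries, and hence $\Omega(\log n)$ adaptive ones.

A function is \emph{$t$-symmetric} if it is invariant under all permutations of some set of $t$ variables. Symmetric functions and $k$-juntas are both $(n-k)$-symmetric. Blais, Weinstein and Yoshida \cite{BWY} and, independently, Chakraborty, Fischer, Garc\'ia-Soriano and Matsliah \cite{CFGM} gave $\poly(k/\eps)$-query isomorphism testers for all $(n-k)$-symmetric functions. They proposed that this accounts for essentially every testable case. We state the qualitative form of their conjecture.

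\begin{conjecture}
Suppose that $k_n\to\infty$ and that $f_n$ is $\Omega(1)$-far from every $(n-k_n)$-symmetric function. Then for some $\eps>0$, the query complexity of $\eps$-testing $\Iso(f_n)$ is unbounded in $n$.
\end{conjecture}

\noindent\textbf{Distribution-free testing.}
The results above measure distance under the uniform distribution. In the distribution-free model \cite{GGR,HK} it is measured under an unknown distribution, from which the tester can draw samples. Chen, Liu, Servedio, Sheng and Xie \cite{CLSSX} showed that $k$-juntas can be tested in this model with $\tilde O(k^2)/\eps$ queries, and Bshouty \cite{Bsh} improved this to $\tilde O(k/\eps)$ with two-sided error. These testers read the value of a hidden variable on strings of their choice without learning its index.

This ability is our starting point, and it suggests two questions. Can a tester use hidden information about an unbounded number of variables at constant cost? Does partial symmetry still suffice when the distribution is unknown? The answer to both is yes.

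\subsection{Our results}

All our testers have two-sided error, and distances are uniform unless stated otherwise. The main result refutes the conjecture, even with $k_n$ linear in $n$.

\begin{theorem}[Counterexample]\label{thm:main}
For all sufficiently large $n$ there is an explicit function $f_n:\bits^n\to\bits$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\eps>0$, the class $\Iso(f_n)$ has a non-adaptive $\eps$-tester with $\poly(1/\eps)$ queries, independently of $n$.
\item[(ii)] $f_n$ is $1/40$-far from every $\lceil 2n/3\rceil$-symmetric function.
\item[(iii)] $f_n$ is within distance $\exp(-\Omega(n^{1/5}))$ of $\Maj(x_1,\dots,x_k)$, where $k$ is the largest odd integer at most $n/2$.
\end{enumerate}
\end{theorem}

By (iii) and \cite{BO}, two sequences of functions can be at vanishing distance although only one has a constant-query isomorphism tester. So the conjecture cannot be repaired by substituting closeness to some other class of functions.

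The phenomenon extends well beyond majority. Let $W^{>d}(h)$ be the Fourier weight of $h$ above degree $d$. A sequence of functions is \emph{noise stable} \cite{BKS} if $W^{>d}\to0$ as $d\to\infty$, uniformly along the sequence.

\begin{theorem}[Noise-stable functions]\label{thm:stable}
Let $n$ be sufficiently large, let $1\le k\le\log\log n-1$, and let $h:\bits^k\to\bits$. There is a function $f:\bits^n\to\bits$ within distance $\exp(-\Omega(n^{1/5}))$ of $h(x_1,\dots,x_k)$ such that the following holds. For every $\eps>0$ and $d\ge1$ with $W^{>d}(h)\le\eps/10$, the class $\Iso(f)$ has a non-adaptive $\eps$-tester with $2^{O(d)}\poly(1/\eps)$ queries.
\end{theorem}

The function in Theorem~\ref{thm:main} is symmetric within each of two groups of variables. Even this weaker kind of symmetry is unnecessary.

\begin{corollary}\label{cor:parts}
There are functions $f_n$, and numbers $s_n\to\infty$, such that $\Iso(f_n)$ is $\eps$-testable with a number of queries depending only on $\eps$, while $f_n$ is $1/12$-far from every function whose variables can be partitioned into $s_n$ symmetric groups.
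\end{corollary}

Our last result carries the positive theorem of \cite{BWY,CFGM} over to the model of \cite{CLSSX}.

\begin{theorem}[Distribution-free upper bound]\label{thm:df}
If $k\ge1$ and $f$ is $(n-k)$-symmetric, then $\Iso(f)$ has an adaptive distribution-free $\eps$-tester that uses $\poly(k/\eps)$ queries and samples.
\end{theorem}

This does not follow from the self-correction method of \cite{HK}. Distinct isomorphs of an $(n-1)$-symmetric function can differ on just two inputs, so there need not be a self-corrector.

The testers in Theorems~\ref{thm:main} and~\ref{thm:stable} rely on a set of inputs of vanishing measure. We do not settle the variants of the conjecture for tolerant or distribution-free testers.

\subsection{Ideas and techniques}

\noindent\textbf{A proof addressed by Hamming weight.}
We store a locally checkable proof in a negligible part of the truth table of $f$. Fischer and Fortnow \cite{FF} used this device to separate tolerant from standard testing. Here the proof must be fixed before the permutation is chosen, and the permutation then moves it to unknown locations. However, the tester always knows the Hamming weight of its query, so the weight can serve as an address.

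When only a few variables matter, the tester can change the weight without touching them. In this way it reads a long code of their values. Linearity tests then show that each encoded bit is a copy of some input variable. The remaining danger is that two encoded bits copy the same variable. Such collisions can only increase the second moment of a polynomial with nonnegative coefficients. Two second-moment estimates therefore show that the collisions hardly affect the low-degree part of $h$.

\medskip\noindent\textbf{Linearly many variables.}
Suppose the hidden set $A$ contains half of the variables. Changing the address now shifts the count $\sum_{i\in A}x_i$ by an unknown amount. We encode the count by additive characters modulo a prime, so that the shift cancels when two readings are subtracted.

The encoding certifies that the count is a linear form $\sum_i a_ix_i$ with \emph{integer} coefficients. The tester can also estimate $\sum_i a_i$ and $\sum_i a_i^2$. For real coefficients these two numbers would leave much freedom. For integers, $a_i^2-a_i$ is zero if $a_i\in\bits$ and at least $2$ otherwise. Hence if both sums are close to $n/2$, then $a$ is close to the indicator vector of a set of that size.

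\medskip\noindent\textbf{The distribution-free tester.}
As in \cite{CLSSX}, we collect hidden variables and rerandomize a sample on the other coordinates. The new difficulty is to preserve the weight of the sample, which may be tiny, together with variables whose positions are unknown. We use earlier samples to confine each hidden variable to a known set of coordinates. These sets are small enough to fit within the weight of almost every later sample.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:warmup} proves Theorem~\ref{thm:stable} and Corollary~\ref{cor:parts}, which already refute the conjecture. Theorems~\ref{thm:main} and~\ref{thm:df} are proved in Sections~\ref{sec:main} and~\ref{sec:df}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
Logarithms have base $2$. For a string $x$, let $|x|$ be its weight, $\bar x$ its complement, and $x_V$ its restriction to $V$. For any map $\sigma:[k]\to[n]$, let $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(k)})$. We write $\T=\mathbb R/\mathbb Z$ with its usual distance, and $e(t)=\exp(2\pi\mathrm{i}t)$.

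In Sections~\ref{sec:warmup} and~\ref{sec:main} we use the parameters
\[
w=\lceil n^{3/5}\rceil,\qquad p=\lceil n^{9/10}\rceil,\qquad \kappa=2\exp(-n^{1/5}/2).
\]
For $V\subseteq[n]$, a string in $\bits^V$ is \emph{balanced} if its weight is within $w/2$ of $|V|/2$. By Hoeffding's inequality, a uniform string is unbalanced with probability at most $\kappa$.

\medskip\noindent\textbf{Testing.}
Let $0<\eps\le1$. An $\eps$-tester for $\Iso(f)$ accepts every $g\in\Iso(f)$ with probability at least $2/3$. It rejects with probability at least $2/3$ if $\dist(g,f')=\Pr_x[g(x)\ne f'(x)]\ge\eps$ for all $f'\in\Iso(f)$. In the standard model $x$ is uniform. In the distribution-free model $x$ is drawn from an unknown distribution $\D$, which the tester can sample. A union bound over the $n!$ permutations gives the following fact, which handles small $n$.

\begin{fact}\label{fact:small}
In either model, $\Iso(f)$ can be $\eps$-tested by checking whether $O(n\log n/\eps)$ random labeled examples are consistent with an isomorph of $f$.
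\end{fact}

\noindent\textbf{Fourier analysis.}
Let $\chi_S(y)=(-1)^{\sum_{j\in S}y_j}$. For Boolean $h$, write $(-1)^h=\sum_S\hat h(S)\chi_S$ and $W^{>d}(h)=\sum_{|S|>d}\hat h(S)^2$. We use these standard facts \cite{OD}:
\begin{itemize}
\item $4\,\dist(h,h')=\sum_S(\hat h(S)-\hat h'(S))^2$.
\item A real polynomial $X$ of degree at most $d$ in uniform bits satisfies $\E X^4\le9^d(\E X^2)^2$.
\item For odd $m$, the degree-one coefficients of $\Maj_m$ have a common value $\mu$ with $2/\pi\le m\mu^2\le1$. Also $W^{>d}(\Maj_m)=O(d^{-1/2})$.
\end{itemize}

\noindent\textbf{Dictators and affine functions.}
A \emph{dictator} is a function $s\mapsto s_t$. For an arbitrary $G:\bits^T\to\bits$, let $t(G)$ be the index of a nearest dictator, with ties broken in a fixed way.

\begin{lemma}\label{lem:dict}
There is a non-adaptive procedure that, given $s\in\bits^T$ and $\beta\in(0,1/2)$, makes $O(\log(1/\beta))$ queries to $G$ and either rejects or returns a bit. If $G$ is a dictator, it always returns $s_{t(G)}$. For every $G$, it returns the opposite bit with probability at most $\beta$.
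\end{lemma}

\begin{proof}
Run a one-sided constant-query dictator test \cite{BGS,PRS} with distance $1/10$, repeated $O(\log(1/\beta))$ times. If $G$ is $1/10$-close to a dictator, then $G(r)\oplus G(r\oplus s)=s_{t(G)}$ with probability at least $4/5$ over uniform $r$. Return the majority of $O(\log(1/\beta))$ such values.
\end{proof}

A map from $\bits^V$ to a vector space is \emph{affine} if it has the form $a_0+\sum_ia_iz_i$. Bafna, Srinivasan and Sudan \cite[Theorem 3.1]{BSS} proved that, for every field $\F$, the affine maps $\bits^V\to\F$ have a non-adaptive $\delta$-tester with error probability $1/4$ and $\poly(1/\delta)$ queries. The bound is independent of $V$ and $\F$. We put their test in linear form by the argument of \cite{BHR}.

\begin{lemma}\label{lem:affine}
Let $r$ be prime, $m\ge1$ and $\delta>0$. There is a distribution over tuples $(z^1,\dots,z^q;c_1,\dots,c_q)$, with $q=\poly(1/\delta)$, each $z^j$ uniform in $\bits^V$ and each $c_j\in\F_r$, such that for every $\lambda:\bits^V\to\F_r^m$:
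\begin{enumerate}
\item[(a)] If $\lambda$ is affine, then $\sum_jc_j\lambda(z^j)=0$ always.
\item[(b)] If $\lambda$ is not $\delta$-close to an affine map, then this sum is nonzero with probability at least $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\F_r^m$ with the field of order $r^m$, and take the queries of the tester above. Translating all of them by one uniform string modulo $2$ makes each query uniform, and it preserves the class of affine maps. Choose $c$ uniformly subject to $\sum_jc_j=0$ and $\sum_jc_jz^j=0$ over $\F_r$. This gives (a).

For (b), let $L$ be a uniformly random affine map. The tester accepts $L$ with probability at least $3/4$, and $\lambda+L$ with probability at most $1/4$. If $\lambda$ agrees with some affine map on the queries, then the answers have the same distribution in the two cases. So with probability at least $1/2$ there is no such map. In that event $c\mapsto\sum_jc_j\lambda(z^j)$ is a nonzero linear map on the space of admissible $c$, and it is nonzero on at least half of that space.
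\end{proof}

We call an application of Lemma~\ref{lem:dict}, or of Lemma~\ref{lem:read} below, a \emph{read}. A tester rejects whenever a read rejects. We always take $1/\beta$ to be $100$ times a bound on the number of reads. At a cost of $0.01$ in error probability, the analysis may then assume that every read which does not reject is correct.

\section{Warmup: Noise-stable functions of few variables}\label{sec:warmup}

We prove Theorem~\ref{thm:stable}. List all Boolean functions on $\bits^k$ as $\phi_1,\dots,\phi_M$, where $M=2^{2^k}\le\sqrt n$. Define
\[
f(x)=\begin{cases}
\phi_s(x_1,\dots,x_k)&\text{if }|x|=\lfloor n/2\rfloor+w+s\text{ for some }s\in[M],\\
h(x_1,\dots,x_k)&\text{otherwise.}
\end{cases}
\]
This is within distance $\kappa$ of $h(x_1,\dots,x_k)$. Given $\eps$ and $d$, set
\[
\gamma=\frac{\eps}{1200d},\qquad K=\frac{4\cdot9^d}{\gamma},\qquad\delta=\frac\gamma K.
\]
By Fact~\ref{fact:small} we may assume $n\ge(Cd/\eps)^C$ for a large constant $C$. This makes $\kappa$ smaller than any fixed power of $\delta$ that we need. Define
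\[
Q=\sum_{|S|\le d}\hat h(S)\chi_S,\qquad
Q^+=\sum_{|S|\le d}|\hat h(S)|\chi_S,\qquad
\Lambda=\sum_{j\in[k]}\sqrt{I_j}\,\chi_{\{j\}},
\]
where $I_j=\frac1d\sum_{S\ni j,\,|S|\le d}\hat h(S)^2$. All three polynomials have $L^2$ norm at most $1$. Let $b(y)$ be $1$ if $Q(y)<0$ and $0$ otherwise.

The tester first picks a uniformly random set $P$ of $p$ coordinates. Suppose that $x$ is balanced outside $P$. For $s\in[M]$, overwrite $x_P$ by the string $1^j0^{p-j}$ that makes the total weight $\lfloor n/2\rfloor+w+s$. This is possible because $j=p/2+O(w)$. Let $G_x(\phi_s)$ be the value of $g$ on the resulting string.

Thus $G_x$ is a function on the cube of truth tables. The dictators on this cube are the maps $\phi\mapsto\phi(y)$ for $y\in\bits^k$. For the remaining $x$, let $G_x$ be a fixed dictator. Put
\[
y(x)=t(G_x)\in\bits^k.
\]
By Lemma~\ref{lem:dict}, the tester can read any Boolean function of $y(x)$.

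\medskip\noindent\textbf{Algorithm StableIso.}
Repeat Steps 1 and 2 a large constant number of times. Each estimate in Steps 3 and 4 has failure probability at most $0.01$.
\begin{enumerate}
\item View $y$ as a map into $\F_3^k$. Draw a tuple from Lemma~\ref{lem:affine} and a uniform $r\in\F_3^k$. Reject unless $\sum_jc_j\langle r,y(z^j)\rangle=0$.
\item Draw uniform $x,x'\in\bits^n$ and $r\in\F_2^k$. Reject unless $r$ is orthogonal over $\F_2$ to both $y(x)\oplus y(x')\oplus y(x\oplus x')$ and $y(x)\oplus y(\bar x)\oplus1^k$.
\item For $H\in\{Q^+,\Lambda\}$, estimate $\E_x\min(H(y(x))^2,K)$ to within $\gamma$. Reject if the estimate exceeds $\|H\|_2^2+2\gamma$.
\item Estimate $\Pr_x[g(x)\ne b(y(x))]$ to within $\eps/10$. Accept if and only if the estimate is at most $\eps/2$.
\end{enumerate}

Step 3 is implemented by reading the predicate $H(y(x))^2>t$ for uniform $t\in[0,K]$. The algorithm is non-adaptive and makes $2^{O(d)}\poly(1/\eps)$ queries. Its analysis rests on two lemmas.

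\begin{lemma}\label{lem:copy}
If $y$ is not $\delta$-close to $x\mapsto x_\sigma$ for any map $\sigma:[k]\to[n]$, then Steps 1 and 2 reject with probability at least $0.99$.
\end{lemma}

\begin{lemma}\label{lem:collide}
Suppose $\sigma:[k]\to[n]$ satisfies $\E\min(H(x_\sigma)^2,K)\le\|H\|_2^2+4\gamma$ for both $H\in\{Q^+,\Lambda\}$. Then there is an injection $\sigma':[k]\to[n]$ with $\Pr[b(x_\sigma)\ne h(x_{\sigma'})]\le\eps/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stable} assuming Lemmas~\ref{lem:copy} and~\ref{lem:collide}]
Let $g\in\Iso(f)$, with the first $k$ variables of $f$ placed by an injection $\sigma$. With probability $1-o(1)$ the set $P$ misses the image of $\sigma$. Then every $G_x$ is a dictator, and $y(x)=x_\sigma$ for all but a $\kappa$ fraction of $x$. So Steps 1 and 2 pass with probability at least $0.99$. The expectations in Step 3 are at most $\|H\|_2^2+K\kappa\le\|H\|_2^2+\gamma$. The probability in Step 4 is at most $W^{>d}(h)+2\kappa\le\eps/3$. Hence the algorithm accepts with probability at least $2/3$.

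Now let $g$ be $\eps$-far from $\Iso(f)$, and fix any $P$. By Lemma~\ref{lem:copy} we may assume that $y$ is $\delta$-close to some $x\mapsto x_\sigma$. Suppose the estimates are accurate and Step 3 passes. Since $K\delta=\gamma$, Lemma~\ref{lem:collide} applies. Thus $b(y(\cdot))$ is within $\eps/4+\delta+\kappa\le\eps/3$ of an isomorph of $f$. Its distance from $g$ is at least $2\eps/3$, so Step 4 rejects.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copy}]
Each run of Step 1 rejects with probability at least $1/6$ unless $y$ is $\delta$-close to an affine map $L$ over $\F_3$. In the latter case each coordinate $L_j=a_0+\sum_ia_ix_i$ lies in $\bits$ on more than $3/4$ of the cube. A nonzero multilinear polynomial of degree at most two is nonzero on at least $1/4$ of the cube, so $L_j(L_j-1)$ vanishes everywhere. Its coefficient at $x_ix_{i'}$, for $i\ne i'$, is $2a_ia_{i'}$. Hence $L_j$ is a Boolean constant, a variable, or a negated variable.

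In Step 2, a negated variable or the constant $1$ makes coordinate $j$ of the first vector nonzero whenever $y=L$ at the points involved. The constant $0$ does the same for the second vector. So each run rejects with probability at least $(1-3\delta)/2$ unless every $L_j$ is a variable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collide}]
We first remove the truncation. Every polynomial $X$ of degree at most $d$ satisfies
\[
\E\min(X^2,K)\ge\min(\E X^2,2)-\gamma.
\]
Indeed, by scaling $X$ down we may assume $\E X^2\le2$, and then the loss from truncation is at most $\E X^4/K\le\gamma$. Therefore
\begin{equation}\label{eq:excess}
\E H(x_\sigma)^2-\|H\|_2^2\le5\gamma\qquad\text{for }H\in\{Q^+,\Lambda\}.
\end{equation}
The left side is the sum of the off-diagonal terms in the expansion of the square. All these terms are nonnegative, because $\E[\chi_S(x_\sigma)\chi_{S'}(x_\sigma)]\in\{0,1\}$.

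In each nonempty fiber of $\sigma$, keep one index $j$ with the largest $I_j$. Let $U$ be the set of all other indices. By \eqref{eq:excess} for $\Lambda$,
\[
\sum_{j\in U}I_j\le\sum_{j\ne j':\,\sigma(j)=\sigma(j')}\sqrt{I_jI_{j'}}\le5\gamma.
\]
Choose an injection $\sigma'$ that agrees with $\sigma$ outside $U$. Let $Q_U$ consist of the terms of $Q$ whose set $S$ meets $U$. Then $\E Q_U(x_{\sigma'})^2=\|Q_U\|_2^2\le5d\gamma$. The off-diagonal terms of $\E Q_U(x_\sigma)^2$ are dominated by those for $Q^+$, so $\E Q_U(x_\sigma)^2\le5d\gamma+5\gamma$. The other terms of $Q$ take the same value at $x_\sigma$ and $x_{\sigma'}$. Hence $\E(Q(x_\sigma)-Q(x_{\sigma'}))^2\le30d\gamma$, and
\[
\Pr[b(x_\sigma)\ne h(x_{\sigma'})]\le\E\big(Q(x_\sigma)-(-1)^{h(x_{\sigma'})}\big)^2\le60d\gamma+2W^{>d}(h)\le\eps/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:parts}]
Let $m$ be the largest odd integer with $2m\le\log\log n-1$. Apply Theorem~\ref{thm:stable} to
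\[
h(y)=\Maj_m(y_1\oplus y_2,\dots,y_{2m-1}\oplus y_{2m}),
\]
which has $W^{>d}(h)=O(d^{-1/2})$. Its degree-two coefficients equal $\mu$ on the $m$ matched pairs and $0$ elsewhere.

Consider a function with $s$ symmetric groups. Its degree-two coefficients are constant on each of at most $s^2$ classes of pairs. A class containing $t\ge1$ matched pairs has at least $t^2$ pairs. So the squared error of any constant on this class is at least $t\mu^2-(t\mu)^2/t^2=(t-1)\mu^2$. The distance from $h$ is therefore at least $(2/\pi-s^2/m)/4$. For $s=\lfloor\sqrt m/2\rfloor$ this exceeds $0.096$, which is more than $1/12+\kappa$ for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: A counterexample with linearly many asymmetric variables}\label{sec:main}

\subsection{The function and its encoding}

We encode a residue $\lambda\in\F_N$ by the map $\theta\mapsto\theta\lambda/N$ from $\F_N$ to $\T$. For an arbitrary $\Psi:\F_N\to\T$, let $\lambda(\Psi)$ maximize $\mathrm{Re}\,\E_\theta\, e(\Psi(\theta)-\theta\lambda/N)$, with ties broken in a fixed way. The next lemma, proved in Section~\ref{sec:read}, shows that constant precision suffices to store this encoding.

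\begin{lemma}\label{lem:read}
There are an absolute constant $\eta>0$ and a non-adaptive procedure as follows. Given $\theta\in\F_N$ and $\xi,\beta\in(0,1/2)$, it makes $\poly\log(1/(\xi\beta))$ queries to $\Psi$ and either rejects or returns a point of $\T$.
\begin{enumerate}
\item[(a)] If $\Psi(\alpha)$ is within $\eta$ of $\alpha\lambda/N$ for all $\alpha$, then $\lambda(\Psi)=\lambda$ and the procedure never rejects.
\item[(b)] For every $\Psi$, the probability that it returns a point farther than $\xi$ from $\theta\lambda(\Psi)/N$ is at most $\beta$.
\end{enumerate}
\end{lemma}

Fix an integer $B$ with $8\cdot2^{-B}\le\eta$. Let $N$ be the least prime above $n$, so $N\le2n$. Put $m=\lceil N^{1/4}\rceil$ and $M=4m$. Let $\omega_1,\dots,\omega_M$ list the numbers $jm^r$ with $0\le j<m$ and $0\le r\le3$. Every element of $\F_N$ is a sum of four of them.

For $s\in[M]$, put $c_s=\lfloor n/2\rfloor+2sw$. The $s$-th \emph{band} is the set of strings with $c_s-w\le|x|<c_s+w$. Recall that $k$ is the largest odd integer at most $n/2$. Define $f=f_n$ as follows.
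\begin{itemize}
\item If $x$ lies in band $s$, then $f(x)$ is binary digit number $1+(|x|\bmod B)$ of the fractional part of $\omega_s(x_1+\dots+x_k)/N$.
\item If $x$ lies in no band, then $f(x)=\Maj(x_1,\dots,x_k)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (ii) and (iii)]
All strings in the bands are unbalanced, which gives (iii). For (ii), let $f'$ be symmetric on a set of at least $2n/3$ variables. This set contains at least $n/6-2$ disjoint pairs with one element in $[k]$ and the other outside. On each pair the degree-one coefficients of $f'$ are equal, while those of the majority are $\mu$ and $0$. Each pair contributes at least $\mu^2/2\ge2/(\pi n)$ to the squared distance between the Fourier expansions. Hence $\dist(f,f')\ge1/(12\pi)-o(1)>1/40$.
\end{proof}

We now describe how to access the encoding through $g$. Fix a set $P$ of $p$ coordinates and a set $R$ of $B-1$ other coordinates, and let $V=[n]\setminus(P\cup R)$. For each $s$, fix a string $u_s\in\bits^P$ of weight $c_s-\lfloor|V|/2\rfloor$. It exists because this weight is $p/2+O(n^{17/20})$.

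Let $z\in\bits^V$ be balanced. Every string that equals $z$ on $V$ and $u_s$ on $P$ lies in band $s$. For each $j\in\{0,\dots,B-1\}$, fill in $R$ by a fixed rule so that the total weight is $j$ modulo $B$, and let $g_j$ be the value of $g$ there. Put $D_s(z)=\sum_j2^{-j-1}g_j$.

Fix a balanced reference string $z^0$. For each $\theta\in\F_N$, fix a representation $\theta=\omega_{s_1}+\dots+\omega_{s_4}$ and define
\[
\Psi_z(\theta)=\sum_{r=1}^4\big(D_{s_r}(z)-D_{s_r}(z^0)\big)\in\T.
\]
For unbalanced $z$, let $\Psi_z=0$. Finally put $\lambda(z)=\lambda(\Psi_z)$. One query to $\Psi_z$ costs at most $8B$ queries to $g$, so Lemma~\ref{lem:read} lets the tester read $\theta\lambda(z)/N$ to any desired precision.

Suppose that $g\in\Iso(f)$, that $A$ is the image of $[k]$, and that $R\cap A=\emptyset$. We call this the \emph{honest case}. The $B$ digits of $D_s(z)$ are then digits of a single number, and the contribution of $u_s$ cancels in $D_s(z)-D_s(z^0)$. By Lemma~\ref{lem:read}(a), no read rejects, and
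\begin{equation}\label{eq:honest}
\lambda(z)=\sum_{i\in A\cap V}(z_i-z^0_i)\pmod N\qquad\text{for all balanced }z.
\end{equation}

\subsection{Description of the tester and the proof of correctness}

Let $\gamma=c\eps^3$ for a small absolute constant $c$, and let $\delta=(\gamma/40)^2$. By Fact~\ref{fact:small} we may assume $n\ge\gamma^{-20}$. Set
\[
\theta_0=\Big\lfloor\frac N{20\sqrt n}\Big\rfloor,\qquad
\tau=\frac{\theta_0}N,\qquad
\theta_1=\lfloor\gamma\theta_0\rfloor,\qquad
\rho=\frac1{\sqrt n}.
\]
Let $z,z',z''\in\bits^V$ be independent. Here $z$ and $z'$ are uniform, and the bits of $z''$ are independent with mean $1/2+\rho$. Define
\[
\varphi(\theta)=\E\cos\big(2\pi\theta(\lambda(z')-\lambda(z))/N\big),\qquad
\psi=\E\,e\big(\theta_0(\lambda(z'')-\lambda(z))/N\big).
\]

\noindent\textbf{Algorithm MainIso}, for a given set $R$.
Repeat Step 1 a large constant number of times. Each estimate has failure probability at most $0.01$.
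\begin{enumerate}
\item \emph{(Linearity.)} Draw a tuple from Lemma~\ref{lem:affine} over $\F_N$. Read $\sum_jc_j\lambda(z^j)/N$ to within $1/10$, using one read per term. Reject if the result is farther than $1/10$ from $0$.
\item \emph{(No large coefficient.)} Estimate the average of $\varphi(\theta)$ over $\theta\in[2\theta_0]$ to within $0.01$. Reject if the estimate is below $0.85$.
\item \emph{(Sum of squares.)} Estimate $\varphi(\theta_0)$ to within $\gamma$. Reject if the estimate is below $\exp(-\pi^2\tau^2k)-2\gamma$.
\item \emph{(Sum.)} Estimate $\psi$ to within $\gamma$. Reject unless the estimate is nonzero and its argument is within $3\gamma$ of $2\pi\rho\tau k$.
\item \emph{(Comparison.)} For each of $O(1/\eps^2)$ uniform strings $x\in\bits^n$, read $\theta_1(\lambda(x_V)-\lambda(\bar x_V))/N$ to within $\gamma^2$. Represent the result in $(-1/2,1/2]$, and guess $1$ if it is positive and $0$ otherwise. Accept if and only if at most an $\eps/2$ fraction of the guesses differ from $g(x)$.
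\end{enumerate}

The estimates are empirical averages over random strings (and random $\theta$ in Step 2). The algorithm is non-adaptive and makes $\poly(1/\eps)$ queries.

We say that $\lambda$ \emph{has coefficients} $a\in\mathbb Z^n$ if $a$ vanishes outside $V$, every $|a_i|<N/2$, and $\lambda$ is $\delta$-close to $z\mapsto a_0+\sum_ia_iz_i \bmod N$ for some constant $a_0$. All implied constants in the next two lemmas are absolute.

\begin{lemma}\label{lem:moments}
Suppose the estimates in Steps 2--4 are accurate. In the honest case these steps pass. In general, if $\lambda$ has coefficients $a$ and these steps pass, then $\|a-\one_A\|_2^2=O(\gamma n)$ for some $A\subseteq[n]$ of size $k$.
\end{lemma}

\begin{lemma}\label{lem:guess}
Suppose $\lambda$ has coefficients $a$, where $\|a-\one_A\|_2^2=O(\gamma n)$ and $|A|=k$. Then for all but an $O(\gamma^{1/3})$ fraction of $x$, correct reads in Step 5 produce the guess $\Maj(x_A)$.
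\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) assuming Lemmas~\ref{lem:read}--\ref{lem:guess}]
Choose $c$ so that the exceptional fraction in Lemma~\ref{lem:guess}, plus $\kappa$, is at most $\eps/10$.

In the honest case, \eqref{eq:honest} shows that $\lambda$ has coefficients $a=\one_{A\cap V}$, and $\|a-\one_A\|_2^2\le p\le\gamma n$. With probability at least $0.99$ all points in Step 1 are balanced, and then that step passes. Steps 2--4 pass by Lemma~\ref{lem:moments}. Step 5 accepts with probability at least $0.99$ by Lemma~\ref{lem:guess} and Hoeffding's inequality. So MainIso accepts with probability at least $0.9$.

Now let $g$ be $\eps$-far from $\Iso(f)$, and let $R$ be arbitrary. Suppose first that $\lambda$ is not $\delta$-close to an affine map. By the proof of Lemma~\ref{lem:affine}, with probability at least $1/2$ over the points, $\sum_jc_j\lambda(z^j)$ is a nonzero linear function of the coefficients $c_j$. It is then uniform in $\F_N$, and its quotient by $N$ is farther than $1/5$ from $0$ with probability at least $1/2$. So each run of Step 1 rejects with probability at least $1/4$.

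Otherwise $\lambda$ has some coefficients $a$. If $a$ violates the conclusion of Lemma~\ref{lem:moments}, then accurate estimates lead to rejection. If it satisfies that conclusion, then by Lemma~\ref{lem:guess} the guesses agree with an isomorph of $f$ on all but an $\eps/10$ fraction of inputs, so Step 5 rejects with probability at least $0.99$. In all cases MainIso rejects with probability at least $0.9$.

It remains to choose $R$. If $g\in\Iso(f)$, a uniformly random $R\subseteq[n]\setminus P$ misses $A$ with probability at least $3^{-B}$. Draw $3^{B+1}$ independent sets $R$. For each, reduce the error of MainIso to $3^{-B}/100$ by majority vote, and accept if any of the votes accepts. An isomorph is accepted with probability at least $0.9$, and a far function with probability at most $0.03$. Since $B$ is an absolute constant, the total cost is $\poly(1/\eps)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:read}}\label{sec:read}

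We combine the linearity test of \cite{BLR}, in its Fourier analysis \cite{BCHKS}, with the doubling method of phase estimation \cite{Kit}.

Draw $O(\log(1/\beta)/\eta)$ uniform pairs $\alpha,\alpha'$. Reject if $\Psi(\alpha)+\Psi(\alpha')-\Psi(\alpha+\alpha')$ is ever farther than $3\eta$ from $0$. This is the only way the procedure rejects. Write $F=e(\Psi)$ and $\hat F(\lambda)=\E_\alpha F(\alpha)e(-\alpha\lambda/N)$, so that $\sum_\lambda|\hat F(\lambda)|^2=1$. Under the hypothesis of (a), no pair fails and $\mathrm{Re}\,\hat F(\lambda)\ge\cos(2\pi\eta)>1/\sqrt2$. Hence $\lambda$ is the unique maximizer.

For (b), we may assume that at most an $\eta$ fraction of pairs fail, since otherwise the procedure rejects with probability at least $1-\beta$. Then
\[
\sum_\lambda|\hat F(\lambda)|^2\,\mathrm{Re}\,\hat F(\lambda)
=\mathrm{Re}\,\E\,F(\alpha)F(\alpha')\overline{F(\alpha+\alpha')}\ge1-O(\eta).
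\]
Thus $\mathrm{Re}\,\hat F(\lambda^*)\ge1-O(\eta)$ for $\lambda^*=\lambda(\Psi)$. If $\eta$ is small enough, Markov's inequality shows that $\Psi(\alpha)$ is within $1/200$ of $\alpha\lambda^*/N$ for at least $9/10$ of all $\alpha$.

For any $\theta$ and uniform $\alpha$, the difference $\Psi(\theta+\alpha)-\Psi(\alpha)$ is therefore within $1/100$ of $\theta\lambda^*/N$ with probability at least $4/5$. Take many such differences, and select one that is within $1/50$ of more than half of them (any one, if there is none). The selected value has error at most $1/20$, except with probability exponentially small in the number of differences.

Do this for $\theta,2\theta,\dots,2^j\theta$, where $j=\lceil\log(1/\xi)\rceil$. Suppose $t\in\T$ is known to within $1/20$, and $2t$ is known to within $\xi'\le1/20$. The estimate of $2t$ has two halves in $\T$, at distance $1/2$ from each other. The one nearer the estimate of $t$ is within $\xi'/2$ of $t$. Applying this $j$ times gives precision $\xi$. \qed

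\subsection{Proof of Lemma~\ref{lem:moments}}

Suppose $\lambda$ has coefficients $a$, and put $t_i=\pi\tau a_i$. If $\lambda$ were exactly affine, then by independence of the coordinates $\varphi$ and $\psi$ would equal
\[
\varphi_a(\theta)=\prod_i\cos^2(\pi\theta a_i/N),\qquad
\psi_a=\prod_i\cos t_i\,(\cos t_i+2\mathrm i\rho\sin t_i).
\]
Hence $|\varphi-\varphi_a|\le4\delta$. The density of $z''$ with respect to the uniform distribution has second moment $(1+4\rho^2)^{|V|}\le\exp(4)$. By Cauchy--Schwarz, $z''$ falls in the set where $\lambda$ differs from the affine map with probability at most $8\sqrt\delta$. So $|\psi-\psi_a|\le2(\delta+8\sqrt\delta)\le\gamma/2$.

Whenever $\sum_it_i^2\le0.02$, we have
\begin{equation}\label{eq:arg}
|\psi_a|\ge0.98,\qquad
\arg\psi_a=\sum_i\arctan(2\rho\tan t_i)=2\pi\rho\tau\sum_ia_i+O(\rho)\pmod{2\pi}.
\end{equation}
An accurate estimate in Step 4 then has argument within $2\gamma$ of $\arg\psi_a$.

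\medskip\noindent\textbf{The honest case.}
Here $a=\one_{A\cap V}$ and $k-p\le\sum_ia_i\le k$. For $\theta\le2\theta_0$ we have $\varphi_a(\theta)\ge1-4\pi^2\tau^2k\ge1-\pi^2/200>0.95$. Also $\varphi_a(\theta_0)\ge\cos^{2k}(\pi\tau)\ge\exp(-\pi^2\tau^2k)-O(1/n)$. Finally $\sum_it_i^2\le\pi^2/800$, so \eqref{eq:arg} gives $\arg\psi_a=2\pi\rho\tau k+O(n^{-1/10})$. Since $n^{-1/10}\le\gamma^2$, all three steps pass.

\medskip\noindent\textbf{The general case.}
If Step 2 passes, the average of $\varphi_a$ over $[2\theta_0]$ is at least $3/4$. For $a_i\ne0$, summing a geometric series gives
\[
\frac34\le\frac1{2\theta_0}\sum_{\theta=1}^{2\theta_0}\cos^2(\pi\theta a_i/N)\le\frac12+\frac N{8\theta_0|a_i|}.
\]
So $|t_i|\le\pi/2$ for all $i$. On this range $\cos^2t\le\exp(-t^2)$. If Step 3 also passes, then
\[
\exp\Big(-\sum_it_i^2\Big)\ge\exp(-\pi^2\tau^2k)-4\gamma.
\]
Since $\pi^2\tau^2k\le\pi^2/800$ and $\tau^2=\Theta(1/n)$, it follows that $\sum_it_i^2\le0.02$ and
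\begin{equation}\label{eq:squares}
\sum_ia_i^2\le k+O(\gamma n).
\end{equation}
The $a_i$ are integers, so $|\sum_ia_i|\le\sum_ia_i^2\le n$. Hence $2\pi\rho\tau\sum_ia_i$ and $2\pi\rho\tau k$ both lie in $[-\pi/10,\pi/10]$, and there is no ambiguity modulo $2\pi$ in \eqref{eq:arg}. If Step 4 passes, we get
\begin{equation}\label{eq:sum}
\Big|\sum_ia_i-k\Big|=O(\gamma n).
\end{equation}

By \eqref{eq:squares} and \eqref{eq:sum}, $\sum_ia_i(a_i-1)=O(\gamma n)$. Every integer $j\notin\bits$ satisfies $|j|\le j^2\le2j(j-1)$. So the set $A'=\{i:a_i=1\}$ has $\|a-\one_{A'}\|_2^2=O(\gamma n)$ and $\big||A'|-k\big|=O(\gamma n)$. Adding or removing $O(\gamma n)$ elements gives the required set $A$. \qed

\subsection{Proof of Lemma~\ref{lem:guess}}

Let $X=\sum_ia_i(2x_i-1)$ and $Y=\sum_{i\in A}(2x_i-1)$. Except with probability $2\delta$, we have $\lambda(x_V)-\lambda(\bar x_V)=X\bmod N$. Moreover $\E(X-Y)^2=O(\gamma n)$ and $\E Y^2=k$, and each value of $Y$ has probability $O(n^{-1/2})$. So except with probability $O(\gamma^{1/3})$,
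\[
|X-Y|\le\gamma^{1/3}\sqrt n\qquad\text{and}\qquad2\gamma^{1/3}\sqrt n\le|Y|\le\sqrt n/\gamma.
\]
In this event $X$ and $Y$ have the same sign, and $\Omega(\gamma^{4/3})\le|\theta_1X/N|\le1/10$. An error of $\gamma^2$ neither changes the sign nor moves the value out of $(-1/2,1/2)$. The guess is therefore $\Maj(x_A)$. \qed

\section{Proof of Theorem~\ref{thm:df}: A distribution-free tester}\label{sec:df}

After renaming variables, write $f(x)=F(x_1,\dots,x_k,|x|)$. An isomorph has the form $F(x_\sigma,|x|)$ for an injection $\sigma:[k]\to[n]$. When $g$ is an isomorph, let $J$ be the image of its injection. Put $\alpha=\eps/(40k)$. By Fact~\ref{fact:small} we may assume $n\ge2k/\alpha$.

\subsection{Hidden coordinates and cells}

The tester maintains a set $I$ of at most $2k$ \emph{hidden coordinates}. Each is specified by a function $G:\bits^T\to\bits$ that can be queried through $g$, together with a known injection $u:T\to[n]$. The coordinate is $i=u(t(G))$. The tester does not know $i$, but it can read $x_i$ for any $x$ by applying Lemma~\ref{lem:dict} to $(x_{u(t)})_{t\in T}$.

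The following procedure adapts the block search of \cite{CLSSX,Bsh} to strings of fixed weight.

\medskip\noindent\textbf{Procedure Find}$(x,x')$.
The inputs have equal weight, agree on $I$, and satisfy $g(x)\ne g(x')$.
\begin{enumerate}
\item Match the coordinates where $(x,x')=(1,0)$ with those where $(x,x')=(0,1)$, forming pairs $(u(t),v(t))$. Assign the pairs independently and uniformly to $100k^3$ buckets.
\item Move from $x$ to $x'$ by swapping the two bits of each pair, one bucket at a time. Find an intermediate string $x''$ and a bucket $T$ whose swap changes $g(x'')$.
\item For $s\in\bits^T$, let $G(s)$ indicate whether swapping the pairs selected by $s$ changes $g(x'')$. Add $u(t(G))$ and $v(t(G))$ to $I$.
\end{enumerate}

The two new coordinates are always distinct and outside the old set $I$. If $g\in\Iso(f)$, then at most $k$ pairs meet $J$, and they fall in distinct buckets except with probability $1/(100k)$. Swaps preserve weight, so $G$ is then a dictator whose pair meets $J$. In that event $|I\cap J|$ increases.

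\medskip\noindent\textbf{Procedure Cells.}
Draw $O((k/\eps)\log(2k))$ samples from $\D$ and $O(\log(2k/\eps))$ uniform strings, and read their coordinates in $I$. For $i\in I$, let the \emph{cell} $L_i$ be the set of coordinates that agree with $i$ on all of these strings.

\medskip
The cells are known to the tester, and $i\in L_i$. We say that $x$ \emph{fits} if
\[
\sum_{i\in I:\,x_i=1}|L_i|\le|x|\qquad\text{and}\qquad\sum_{i\in I:\,x_i=0}|L_i|\le n-|x|.
\]
If the cells are disjoint and $x$ fits, let $x^*$ denote a uniformly random string of weight $|x|$ that has value $x_i$ throughout $L_i$, for every $i\in I$.

\begin{lemma}\label{lem:cells}
Fix sets $I$ and $J$ with $|I|\le2k$ and $|J|=k$. With probability at least $1-1/(100k)$:
\begin{enumerate}
\item[(a)] The cells are disjoint and miss $J\setminus I$.
\item[(b)] Their total size is at most $2\alpha n$.
\item[(c)] A sample from $\D$ fits with probability at least $1-\eps/10$.
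\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the number of uniform strings. Two given coordinates agree on all of them with probability $2^{-r}$. A union bound over pairs in $I\cup J$ gives (a).

Let $N_i(x)$ count the coordinates $j$ with $x_j=x_i$, and let $m_i$ be the least value of $N_i$ among the samples. Let $v_i$ be the least value with $\Pr_\D[N_i(x)\le v_i]>\eps/(20k)$. With probability at least $1-1/(300k)$, every $i\in I$ has a sample with $N_i\le v_i$, and so $\Pr_\D[N_i(x)<m_i]\le\eps/(20k)$.

Given the samples, $\E[|L_i|-1]\le2^{-r}m_i$. By Markov's inequality, with probability at least $1-1/(300k)$,
\[
|L_i|\le1+\lfloor\alpha m_i/(2k)\rfloor\qquad\text{for all }i\in I.
\]
This gives (b). For (c), consider an $x$ with $N_i(x)\ge m_i$ for all $i\in I$. Every $i$ with $x_i=1$ has $m_i\le|x|$. If $\alpha|x|<2k$, the cells of these $i$ are singletons, and there are at most $|x|$ of them. Otherwise their total size is at most $2k+\alpha|x|\le2\alpha|x|\le|x|$. The same argument applies to the zeros, so $x$ fits.
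\end{proof}

\subsection{Description of the tester and the proof of correctness}

Let $\sigma$ be an injection from a subset of $[k]$ into $I$. Extend it at random to an injection $\tilde\sigma:[k]\to[n]$, sending the other indices to uniformly random distinct coordinates outside $I$. Define
\[
\mathrm{err}(\sigma)=\Pr_{x\sim\D,\ \tilde\sigma}\big[F(x_{\tilde\sigma},|x|)\ne g(x)\big].
\]
For fixed $x$, the probability over $\tilde\sigma$ is a known function of $x_I$, $|x|$ and $g(x)$. So it can be computed without knowing the positions of $I$, as in testing by implicit learning \cite{DLM}.

\medskip\noindent\textbf{Algorithm DFIso.} Start with $I=\emptyset$.
\begin{enumerate}
\item Run Cells, and reject if the cells are not disjoint.
\item Draw $O(\log(2k)/\eps)$ samples. For each sample $x$ that fits, draw $x^*$ and compare $g(x)$ with $g(x^*)$. At the first disagreement, reject if $|I|=2k$; otherwise run Find$(x,x^*)$ and return to Step 1.
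\item If there was no disagreement, estimate every $\mathrm{err}(\sigma)$ to within $\eps/10$. Accept if and only if some estimate is at most $\eps/2$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:df}]
Steps 1 and 2 run at most $k+1$ times. There are at most $(2k+1)^k$ choices of $\sigma$, so $O(k\log(2k)/\eps^2)$ fresh samples make all estimates accurate with probability $0.99$. The total cost is $\poly(k/\eps)$.

Suppose $g$ is $\eps$-far from $\Iso(f)$ under $\D$. Each $\mathrm{err}(\sigma)$ is an average of distances from $g$ to isomorphs of $f$, so it is at least $\eps$. Thus the algorithm rejects whenever its reads and estimates are correct.

Now suppose $g\in\Iso(f)$. By a union bound over the rounds, the following all hold with probability at least $0.9$:
\begin{itemize}
\item The conclusions of Lemma~\ref{lem:cells} hold in every round.
\item Every call to Find produces a dictator and increases $|I\cap J|$.
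\item Step 2 finds a disagreement whenever $\Pr[x\text{ fits and }g(x)\ne g(x^*)]>\eps/10$.
\end{itemize}
In this event no read rejects. After $k$ calls to Find we would have $J\subseteq I$, and no further disagreement would be possible. So the algorithm reaches Step 3.

Let $\sigma$ be the injection defining $g$, restricted to the indices that it maps into $I$. Fix a string $x$ that fits. Both $g(x^*)$ and $F(x_{\tilde\sigma},|x|)$ evaluate $F$ at weight $|x|$, with the same bits on the domain of $\sigma$. In both, the remaining bits are drawn without replacement from an urn. For $F(x_{\tilde\sigma},|x|)$, the urn holds the bits of $x$ outside $I$. For $g(x^*)$, Lemma~\ref{lem:cells}(a) shows that it is the same urn with $|L_i|-1$ copies of $x_i$ removed for each $i\in I$.

The total variation distance between the two draws is at most the probability that $k$ draws from the larger urn hit a removed element. By Lemma~\ref{lem:cells}(b), this is at most $2\alpha nk/(n-2k)\le4\alpha k=\eps/10$. Hence
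\[
\mathrm{err}(\sigma)\le\Pr[x\text{ does not fit}]+\Pr[x\text{ fits and }g(x)\ne g(x^*)]+\frac\eps{10}\le\frac{3\eps}{10},
\]
and Step 3 accepts if its estimates are accurate.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABCGM} N.~Alon, E.~Blais, S.~Chakraborty, D.~Garc\'ia-Soriano, and A.~Matsliah. Nearly tight bounds for testing function isomorphism. \emph{SIAM J. Comput.}, 2013.

\bibitem{BSS} M.~Bafna, S.~Srinivasan, and M.~Sudan. Local decoding and testing of polynomials over grids. arXiv:1709.06036, version of December 2018.

\bibitem{BCHKS} M.~Bellare, D.~Coppersmith, J.~H{\aa}stad, M.~Kiwi, and M.~Sudan. Linearity testing in characteristic two. \emph{IEEE Trans. Inform. Theory}, 1996.

\bibitem{BGS} M.~Bellare, O.~Goldreich, and M.~Sudan. Free bits, PCPs, and nonapproximability---towards tight results. \emph{SIAM J. Comput.}, 1998.

\bibitem{BHR} E.~Ben-Sasson, P.~Harsha, and S.~Raskhodnikova. Some 3CNF properties are hard to test. \emph{SIAM J. Comput.}, 2005.

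\bibitem{BKS} I.~Benjamini, G.~Kalai, and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 1999.

\bibitem{BO} E.~Blais and R.~O'Donnell. Lower bounds for testing function isomorphism. In \emph{CCC}, 2010.

\bibitem{BWY} E.~Blais, A.~Weinstein, and Y.~Yoshida. Partially symmetric functions are efficiently isomorphism testable. In \emph{FOCS}, 2012; \emph{SIAM J. Comput.}, 2015.

\bibitem{BLR} M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.}, 1993.

\bibitem{Bsh} N.~H. Bshouty. Almost optimal distribution-free junta testing. In \emph{CCC}, 2019. arXiv:1901.00717.

\bibitem{CFGM} S.~Chakraborty, E.~Fischer, D.~Garc\'ia-Soriano, and A.~Matsliah. Junto-symmetric functions, hypergraph isomorphism, and crunching. In \emph{CCC}, 2012.

\bibitem{CLSSX} X.~Chen, Z.~Liu, R.~A. Servedio, Y.~Sheng, and J.~Xie. Distribution-free junta testing. In \emph{STOC}, 2018. arXiv:1802.04859.

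\bibitem{DLM} I.~Diakonikolas, H.~K. Lee, K.~Matulef, K.~Onak, R.~Rubinfeld, R.~A. Servedio, and A.~Wan. Testing for concise representations. In \emph{FOCS}, 2007.

\bibitem{FF} E.~Fischer and L.~Fortnow. Tolerant versus intolerant testing for Boolean properties. \emph{Theory of Computing}, 2006.

\bibitem{FKRSS} E.~Fischer, G.~Kindler, D.~Ron, S.~Safra, and A.~Samorodnitsky. Testing juntas. \emph{J. Comput. Syst. Sci.}, 2004.

\bibitem{GGR} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.

\bibitem{HK} S.~Halevy and E.~Kushilevitz. Distribution-free property-testing. \emph{SIAM J. Comput.}, 2007.

\bibitem{Kit} A.~Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

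\bibitem{PRS} M.~Parnas, D.~Ron, and A.~Samorodnitsky. Testing basic Boolean formulae. \emph{SIAM J. Discrete Math.}, 2002.

\end{thebibliography}
\end{document}
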